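\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.05in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\calK}{\mathcal K}
\newcommand{\calH}{\mathcal H}
\newcommand{\calM}{\mathcal M}
\newcommand{\calD}{\mathcal D}
\newcommand{\calC}{\mathcal C}
\newcommand{\e}{\mathbf e}
\DeclareMathOperator{\tr}{tr}

\title{Nest rule for structural equation models:\\
the exact depth of sign-free covariance formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small\noindent{\bf Abstract.}
The covariances of a linear structural equation model are sums of trek
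monomials. Directed cycles make these sums infinite, and the one-connection
rule of Adhikari, Gross, H\"ark\"onen and Tsigaridas turns each of them into a
single fraction at the cost of alternating signs. We determine how close to a
single fraction one can stay without signs. Consider formulas built from the
parameters and nonnegative real constants by sums, products and geometric
series. For every mixed graph and every covariance, we prove that the least
depth to which the geometric series must be nested equals a graph invariant,
the nest number, which counts levels of disjoint feedback loops inside larger
ones. This is a counterpart, for commuting variables, of the classical
equality between star height and cycle rank. It rests on a necessary and
sufficient condition for one new denominator to suffice. As consequences, the
largest depth needed on $n$ vertices is exactly $\lfloor\log_2 n\rfloor$, and
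deciding whether a covariance needs a given depth is NP-complete.
}

\section{Introduction}

A linear structural equation model describes a random vector by a mixed graph
$G=(V,D,B)$ on $n$ vertices. The directed edges $D$ record linear effects and
the bidirected edges $B$ record correlated errors. Let $\Lambda$ have an
indeterminate $\lambda_{ij}$ for each $(i,j)\in D$, and let the symmetric
matrix $\Omega$ have an indeterminate $\omega_{ij}$ whenever $i=j$ or
$i\leftrightarrow j\in B$. All other entries are zero. The covariance matrix
of the model is
\begin{equation}\label{eq:sigma}
 \Sigma=[\sigma_{ij}]=(I-\Lambda)^{-T}\Omega(I-\Lambda)^{-1}.
\end{equation}

A \emph{trek} between $i$ and $j$ is a pair of directed walks, from $k$ to $i$
and from $l$ to $j$, where $k=l$ or $k\leftrightarrow l\in B$. The trek rule
writes $\sigma_{ij}$ as a sum with one monomial for each trek \cite{STD}. For
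acyclic graphs this sum is both finite and free of signs. For cyclic graphs it
may be infinite. The one-connection rule of Adhikari, Gross, H\"ark\"onen and
Tsigaridas \cite{AGHT} restores finiteness, using the single denominator
$\det(I-\Lambda)^2$, but its numerator and denominator are signed sums. Signs
also remain in the cancellation-free formula of Draisma, Sullivant and Talaska
\cite[Corollary 3.12]{DST}.

One can keep both properties by summing feedback in geometric series
$f^*=1+f+f^2+\cdots$. We call a finite formula made of sums, products and such
series, with nonnegative real constants, \emph{positive}. Its \emph{depth}, or
star height, is the largest number of geometric series nested inside one
another. A sign-free one-connection rule would be a positive formula of depth
one. We ask when such a formula exists, and what depth is needed when it does
not.

Eliminating vertices one at a time always gives a positive formula; the
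continued fractions in \cite{GCTJ} are of this type. The best elimination
order gives depth at most the cycle rank of $D$ \cite{Eggan}, which is $n-1$
for the complete digraph. For walks in a strongly connected digraph with
noncommuting edge labels, this is optimal \cite{McNaughton}. For commuting
variables, the known results suggest that very little nesting is needed. Depth
one suffices if multiplicities are ignored \cite{ES} or truncated \cite{LS},
and depth two suffices for every series in one variable that has a positive
formula \cite{Soittola,BR}. We know of no published lower bound above two for
commuting variables.

Our main theorem (Theorem~\ref{thm:nest}) determines the depth for every
graph. Call a strongly connected set of at least two vertices a $1$-nest, and
call it a $(k+1)$-nest if it contains two disjoint $k$-nests. Then \emph{the
least depth of a positive formula for $\sigma_{ij}$ is the largest $k$ such
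that the vertices on treks between $i$ and $j$ contain a $k$-nest}. We call
this the \emph{nest rule}. In particular, the signs in the one-connection rule
can be removed without nesting exactly when no strong component met by these
treks has two disjoint cycles.

The upper bound comes from Theorem~\ref{thm:one}: in a strongly connected
graph, one new denominator accounts for all the feedback not yet summed if and
only if the remaining strongly connected sets intersect pairwise. Vertex
elimination would need them to have a common vertex. Our construction uses
noninteger constants, and it gives no useful bound on the length of the
formula.

Section~\ref{sec:prelim} contains the definitions and the standard facts that
we use. Section~\ref{sec:rule} proves the lower bound and derives the nest rule
from Theorem~\ref{thm:one}, whose proof is completed in
Section~\ref{sec:construction}. Section~\ref{sec:finding} finds the largest
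possible depth and the complexity of computing it.

\section{Preliminaries}\label{sec:prelim}

The digraph $(V,D)$ has no self-loops, but it may have cycles of length two.
Walks are directed and may repeat vertices. The weight of a walk is the product
of its edge variables. For $U\subseteq V$, let $S^U_{vw}$ be the total weight of
the walks from $v$ to $w$ inside $U$, and put $S=S^V=(I-\Lambda)^{-1}$.

\begin{definition}[Positive formulas]
Variables and nonnegative real constants are positive formulas of depth $0$.
The sum and the product of two positive formulas are positive formulas, whose
depth is the larger of the two depths. If $f$ is a positive formula of depth
$k$ with constant term less than $1$, then $f^*=1/(1-f)$ is a positive formula
of depth $k+1$. The \emph{depth} of a power series is the least depth of a
positive formula for it.
\end{definition}

We also write $Y^*=\sum_{k\ge0}Y^k$ for a square matrix $Y$ of series without
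constant terms.

\begin{definition}[Nests]
A set $U\subseteq V$ is \emph{strong} if $|U|\ge2$ and it induces a strongly
connected digraph. A \emph{$1$-nest} is a strong set, and a
\emph{$(k+1)$-nest} is a strong set that contains two disjoint $k$-nests. The
\emph{nest number} $\nu(U)$ is the largest $k$ such that $U$ contains a
$k$-nest. It is $0$ if $U$ contains no cycle.
\end{definition}

This is the recursion that defines the Strahler number of a tree. Note that
$\nu(U)$ is the maximum of $\nu$ over the strong components of $U$. Cutting
walks at the edges between components shows that each entry of $S^U$ is a
polynomial with nonnegative coefficients in the edge variables and the entries
of the matrices $S^C$, where $C$ runs over the strong components of $U$ with
at least two vertices.

A series with nonnegative coefficients has a value in $[0,\infty]$ at each
nonnegative point $\Lambda\in\R^D$. A point is \emph{positive} if all its
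coordinates are. We use the following facts from Perron--Frobenius theory
\cite{BP}. The spectral radius $\rho(\Lambda)$ is continuous and is the maximum
of the spectral radii of the strong components. The series $S$ converges if
$\rho(\Lambda)<1$. If $\Lambda$ is irreducible, then $\rho(\Lambda)$ is a simple
eigenvalue, proper principal submatrices have smaller spectral radius, and
every entry of $S$ is infinite when $\rho(\Lambda)\ge1$.

For a strong set $U$, let $\calK(U)$ be the set of nonnegative points with
$\rho=1$ whose support consists of exactly the edges inside $U$.

\begin{lemma}\label{lem:critical}
Let $U$ and $U'$ be strong sets.
\begin{enumerate}
\item[(a)] If $U'\subseteq U$, then $\calK(U')$ lies in the closure of
$\calK(U)$.
\item[(b)] A polynomial that is nonzero somewhere on $\calK(U)$ is nonzero on
a dense subset of it.
\item[(c)] Let $g$ have nonnegative coefficients, with $g<1$ at all positive
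points where $\rho<1$. Then $g\le1$ at all nonnegative points where $\rho\le1$.
If $g$ takes the value $1$ on both $\calK(U)$ and $\calK(U')$, then
$U\cap U'\neq\emptyset$.
\end{enumerate}
\end{lemma}

\begin{proof}
The set $\calK(U)$ is the image of an open orthant under
$\Lambda\mapsto\Lambda/\rho(\Lambda)$. This map is analytic on the orthant and
continuous wherever $\rho>0$, which gives (a) and (b). In (c), monotonicity
gives $g<1$ at all nonnegative points with $\rho<1$, and monotone convergence
gives the first claim. Suppose that $g(\Lambda)=g(\Lambda')=1$ with
$\Lambda\in\calK(U)$, $\Lambda'\in\calK(U')$ and $U\cap U'=\emptyset$. Then
$\rho(\Lambda+\Lambda')=1$, but $g(\Lambda+\Lambda')\ge2-g(0)>1$.
\end{proof}

Finally, we recall a consequence of Fitting's lemma
\cite[Section 20.2]{Eisenbud}. If a module over a commutative ring is presented
by a finite matrix of relations on $n$ generators, and the module is cyclic,
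then its annihilator is generated by the $n\times n$ minors of that matrix.

\section{The nest rule and the one-denominator criterion}\label{sec:rule}

We begin with the lower bound, which depends only on where a series converges.

\begin{proposition}\label{prop:lower}
Let $V$ be strong. Let $\Phi$ be a positive formula in the edge variables that
is finite at a positive point $\Lambda$ if and only if $\rho(\Lambda)<1$. Then
$\Phi$ has depth at least $\nu(V)$.
\end{proposition}

\begin{proof}
After simplifying, we may assume that no subformula is zero. At a positive
point, $\Phi$ is then finite only if all its subformulas are. Hence
Lemma~\ref{lem:critical}(c) applies to $g$ for each subformula $g^*$.

Call a nonnegative point $\Lambda$ \emph{regular} for a subformula $\Psi$ if
$g(\Lambda)<1$ for every subformula $g^*$ of $\Psi$, including $\Psi$ itself if
it has this form. Induction on $\Psi$ shows that the regular points form a
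relatively open set on which $\Psi$ converges, and that for each regular
$\Lambda$ we can write $\Psi=a/b$ with polynomials $a,b$ and $b(\Lambda)\neq0$.
Say that $\Psi$ \emph{covers} a strong set $U$ if no point of $\calK(U)$ is
regular for $\Psi$. By Lemma~\ref{lem:critical}(a), $\Psi$ then covers all
strong subsets of $U$. The formula $\Phi$ covers $V$.

If $\Psi$ does not cover $U$, its regular points are dense in $\calK(U)$.
Indeed, take a regular $\Lambda\in\calK(U)$, and for each $g^*$ in $\Psi$ write
$g=a/b$ with $b(\Lambda)\ne0$. Since $g\le1$ on $\calK(U)$, the identity $bg=a$
holds there, and each nonregular point is a zero of one of the polynomials
$b-a$. None of these vanishes at $\Lambda$, so Lemma~\ref{lem:critical}(b)
applies. Consequently, a sum or product covers $U$ only if one of its two
arguments does.

We show by induction on $k$ that a subformula covering a $k$-nest $U$ has depth
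at least $k$. By the last paragraph it contains a subformula $g^*$ that covers
$U$, which settles $k=1$. For $k>1$, take disjoint $(k-1)$-nests
$U_1,U_2\subseteq U$. Both are covered by $g^*$. If $g$ covered neither, it
would take the value $1$ on both $\calK(U_1)$ and $\calK(U_2)$, contrary to
Lemma~\ref{lem:critical}(c). So $g$ has depth at least $k-1$.
\end{proof}

Now suppose that the feedback inside certain strong sets has already been
summed. The next theorem says when one more geometric series is enough.

\begin{theorem}[One-denominator criterion]\label{thm:one}
Let $V$ be strong, and let $\calH$ be a family of strong sets that contains
every strong subset of each of its members. Let $R$ be the semiring generated
by the nonnegative reals, the edge variables, and the entries of $S^U$ for
$U\in\calH$. The following are equivalent.
\begin{enumerate}
\item[(a)] Any two strong sets outside $\calH$ intersect.
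\item[(b)] $S=A_0+A_1f^*$ for some matrices $A_0,A_1$ over $R$ and some
$f\in R$ with $f(0)=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
We prove that (a) implies (b) in Section~\ref{sec:construction}. Assume (b), and
let $U,U'$ be strong sets outside $\calH$. Then $V\notin\calH$. No member of
$\calH$ contains $U$, so every element of $R$ is finite and continuous near each
point of $\calK(U)$. The same holds for $U'$ and $V$. Since $S$ is infinite on
$\calK(V)$, we have $A_1\ne0$, and $f\ge1$ on $\calK(V)$. Since $S$ is finite
where $\rho<1$, Lemma~\ref{lem:critical}(c) applies to $f$. By
Lemma~\ref{lem:critical}(a), $f=1$ on $\calK(U)$ and on $\calK(U')$. Thus $U$ and
$U'$ intersect.
\end{proof}

\begin{theorem}[Nest rule]\label{thm:nest}
Let $G=(V,D,B)$ be a mixed graph, and let $V_{ij}$ be the set of vertices that
lie on a trek between $i$ and $j$. Then $\sigma_{ij}$ has depth exactly
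$\nu(V_{ij})$. If $V$ is strong, every entry of $(I-\Lambda)^{-1}$ has depth
exactly $\nu(V)$.
\end{theorem}

\begin{proof}
We show by induction on $k=\nu(U)$ that the entries of $S^U$ have depth at most
$k$. For $k=0$ they are polynomials. For $k\ge1$ we may assume that $U$ is
strong. Let $\calH$ consist of its strong subsets with nest number less than
$k$. Two strong subsets outside $\calH$ intersect, since otherwise $U$ would be
a $(k+1)$-nest. By induction the elements of $R$ have depth at most $k-1$, so
Theorem~\ref{thm:one} completes the step. Restricting $G$ to $V_{ij}$ does not
change $\sigma_{ij}$, and \eqref{eq:sigma} now gives both upper bounds.

The lower bound for $(I-\Lambda)^{-1}$ is Proposition~\ref{prop:lower}. For
$\sigma_{ij}$, note that a closed walk can be inserted at any vertex of a trek,
so $V_{ij}$ is a union of strong components. Suppose that $\nu(V_{ij})\ge1$, and
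choose a component $C\subseteq V_{ij}$ with $\nu(C)=\nu(V_{ij})$. Take a
positive formula for $\sigma_{ij}$ without zero subformulas. Set the variables
of $\Omega$ to $1$, and the variables of the edges not inside $C$ to $1/n$. The
other components then have spectral radius less than $1$. So the value at a
positive point is finite exactly when $C$ has spectral radius less than $1$.
In particular, the arguments of the stars still have constant terms less than
$1$. Proposition~\ref{prop:lower}, applied to $C$, finishes the proof.
\end{proof}

\begin{example}
In the complete digraph on three vertices any two cycles meet, although no
vertex lies on all five. If $f$ is the sum of their weights, then
\[
 S_{12}=(\lambda_{12}+\lambda_{13}\lambda_{32})f^*,\qquad
 S_{11}=1+(f-\lambda_{23}\lambda_{32})f^*,
\]
where $f-\lambda_{23}\lambda_{32}$ is a sum of four monomials. The depth is one
and the cycle rank is two.

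Next consider $1\rightleftarrows2\rightleftarrows3\rightleftarrows4$, and let
$x,y,z$ be the weights of its three cycles, in order. Then
$\det(I-\Lambda)=1-x-y-z+xz$ and
\[
 S_{14}=\lambda_{12}\lambda_{23}\lambda_{34}\,x^*z^*(yx^*z^*)^*.
\]
The graph is a $2$-nest, so the nesting cannot be avoided.
\end{example}

\section{Construction of a positive formula with one new denominator}
\label{sec:construction}

Assume condition (a) of Theorem~\ref{thm:one}. We may assume that
$V\notin\calH$. Call a set of vertices \emph{small} if all its strong subsets
belong to $\calH$, and \emph{large} otherwise. Singletons and subsets of small
sets are small, any two large sets intersect, and $S^U$ has entries in $R$ for
small $U$. A walk is small or large according to its vertex set.

For power series $x,y$, write $x\preceq y$ if $y-x\in R$, and $|x|\preceq y$ if
$-y\preceq x\preceq y$. For matrices these relations are entrywise. They can be
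added, and multiplied by elements of $R$. Moreover, $|x|\preceq y$ and
$|x'|\preceq y'$ imply $|xx'|\preceq yy'$, because
\[
 2(yy'\pm xx')=(y+x)(y'\pm x')+(y-x)(y'\mp x').
\]

In Section~\ref{sec:states} we replace $\Lambda$ by a matrix $T$ over $R$. In
Section~\ref{sec:minors} we show that an average $M$ of powers of $T$ has nearly
rank one, so that $\det(I-M)$ is close to $1-\tr M$. A geometric multiplier
absorbs the error, as in Soittola's argument for one variable
\cite{Soittola,BR}. That multiplier would itself add a level of nesting, so it
must be truncated; in one variable the corresponding problem is treated in
\cite{Handelman,Bassino}. Section~\ref{sec:tours} supplies a correction for the
truncation, and Section~\ref{sec:main} assembles the formula.

\subsection{States and misses}\label{sec:states}

We follow a walk using the least-recently-used rule from paging (see
\cite{ST}). A \emph{state} is a nonempty list of distinct vertices that form a
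small set. Let $Q$ be the set of states, and let $\bar q$ be the first vertex of
$q\in Q$. We identify each vertex with the corresponding list of length one.

A walk started in state $q$ begins at $\bar q$. When it steps to $v$, we move or
add $v$ to the front of the list, and then delete entries from the back until
the list is small. The step is a \emph{miss} if $v$ was not in the list. Let
$T_{qq'}$ be the total weight of the walks leading from state $q$ to state $q'$
whose last step is their only miss. Cutting a walk after its last miss gives
\begin{equation}\label{eq:ST}
 S_{vw}=\sum_{q\ni w}(T^*)_{vq}\,S^{q}_{\bar qw},
\end{equation}
where $q$ also denotes its vertex set. It therefore suffices to write $T^*$ in
the form required in Theorem~\ref{thm:one}(b). We denote row $q$ of a matrix $Y$
by $Y_q$.

\begin{lemma}\label{lem:T}
The matrix $T$ has entries in $R$, and the following hold.
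\begin{enumerate}
\item[(a)] There are matrices $Z^{(1)},\dots,Z^{(n)}$ over $R$ such that
$T^k=\sum_iZ^{(i)}T^{k-i}$ for $k\ge n$, and row $q$ of $Z=\sum_iZ^{(i)}$
depends only on $\bar q$.
\item[(b)] If $q_0$ has length one and $T_{q_0q_1}\cdots T_{q_{n-1}q_n}\ne0$,
then $\{\bar q_0,\dots,\bar q_n\}$ is large.
\end{enumerate}
\end{lemma}

\begin{proof}
The \emph{recency list} of a walk lists its vertices by last visit, most recent
first. Let $(v_1,\dots,v_m)$ be a small list and $U_i=\{v_1,\dots,v_i\}$.
Cutting at last visits shows that the walks from $v\in U_m$ with this recency
list have total weight
\begin{equation}\label{eq:recency}
 S^{U_m}_{vv_m}\prod_{i=1}^{m-1}\ \sum_{w\in U_i}
 \lambda_{v_{i+1}w}S^{U_i}_{wv_i}\ \in R.
\end{equation}
Before its first miss a walk stays in the set $q$, and its state is determined
by $q$ and its recency list. Hence $T$ has entries in $R$.

In general, the state reached from $q$ is the longest small initial segment of
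the list that we would obtain without any deletions. This follows by induction
on the number of steps, since the old state together with the next entry of
that list, if there is one, is large. So the state after a small walk contains
all the vertices of that walk, and the state after a large walk depends only on
the walk. In particular, a small walk misses only at first visits, and a walk
with $n$ misses is large.

Call a walk a \emph{block} if it is large and all its proper initial subwalks
are small. From any starting state, a block has fewer than $n$ misses, and its
last step is a miss. Let $Z^{(i)}_{qq'}$ be the total weight of the blocks that
lead from $q$ to $q'$ with $i$ misses. Remove from a block the steps that reach
a vertex for the first time, and prescribe the starting vertex and recency list
of each remaining piece. This partitions the blocks from $\bar q$ into finitely
many classes. Each class has weight in $R$ by \eqref{eq:recency}, and together
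with $q$ it determines $i$ and $q'$. Cutting a walk after its initial block now
proves (a).

From a state of length one, every step of the initial block that reaches a new
vertex is a miss. This proves (b).
\end{proof}

Since large sets intersect, expanding both sides over sequences of states and
using (b) gives, for all states $a,a',b,b'$,
\begin{equation}\label{eq:cross}
 T^n_{\bar ab}\,T^n_{\bar a'b'}\preceq\sum_{i,j=0}^n\ \sum_{\bar q=\bar q'}
 T^i_{\bar aq}T^{n-i}_{qb}\;T^j_{\bar a'q'}T^{n-j}_{q'b'}.
\end{equation}

We write $T^{[k]}$ for a matrix $C\sum_{|i-k|\le C}T^i$, where the constant $C$
does not depend on $k$. As with $O$-notation, $C$ may grow from one occurrence
to the next, and statements are made for all sufficiently large exponents.

\begin{lemma}\label{lem:rows}
For all states $a,a',b$, and all $q,q'$ with $\bar q=\bar q'$,
\begin{gather}
 T^k_q\preceq T^{[k]}_{q'},\label{eq:row}\\
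 |(T^*T^k)_q-(T^*T^k)_{q'}|\preceq T^{[k]}_q,\label{eq:tail}\\
 T^k_{ab}\,T^l_{a'a'}\preceq T^{[k+l]}_{ab}.\label{eq:merge}
\end{gather}
\end{lemma}

\begin{proof}
Lemma~\ref{lem:T}(a) gives $T^k\preceq\sum_{i=1}^nZT^{k-i}\preceq T^{[k]}$, and
the middle matrix has equal rows $q$ and $q'$. This proves \eqref{eq:row}.
Similarly, \eqref{eq:tail} follows from \eqref{eq:row} and
\[
 0\preceq T^*T^k-ZT^*T^k=\sum_iZ^{(i)}(T^{k-i}+\dots+T^{k-1})\preceq T^{[k]}.
\]
For \eqref{eq:merge}, apply \eqref{eq:row} and \eqref{eq:cross}, and then use
\eqref{eq:row} to exchange the two tails:
\begin{align*}
 T^k_{ab}T^l_{a'a'}
 &\preceq\sum_{i,j=0}^n\sum_{\bar q=\bar q'}
   T^i_{\bar aq}T^{[k]}_{qb}\,T^j_{\bar a'q'}T^{[l]}_{q'a'}
 \preceq\sum_{i,j=0}^n\sum_{\bar q=\bar q'}
   T^i_{\bar aq}T^{[l]}_{qa'}\,T^j_{\bar a'q'}T^{[k]}_{q'b}\\
 &\preceq T^{[l]}_{aa'}T^{[k]}_{a'b}\preceq T^{[k+l]}_{ab}.\qedhere
\end{align*}
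\end{proof}

\subsection{Minors of an averaged matrix}\label{sec:minors}

For a large integer $K$, put $N=K^2$ and
\[
 X(L)=\sum_{k=K}^LT^k,\qquad X=X(N),\qquad M=\frac{X}{N-K+1},\qquad u=\tr M.
\]
All constants in this subsection are independent of $K$.

\begin{lemma}\label{lem:cut}
Let $c_0=8|Q|$. For all large $K$ and all integers $j\ge1$, we have
$X(jN)\preceq(1+c_0u)^{c_0j}X$.
\end{lemma}

\begin{proof}
Let $h=\lfloor N/(4|Q|)\rfloor$, so that $h\ge N/c_0\ge K$ for large $K$. Expand
the powers of $T$ over walks on $Q$, and consider a walk with length in
$(N,L]$. Some state occurs at least $2h$ times in positions
$0,\dots,\lfloor N/2\rfloor$. For each $i=h+1,\dots,2h$, cut out the closed walk
between its first and $i$th occurrences. The closed walk has length in $[K,N]$,
and the remainder has length in $[K,L-h]$. These two pieces determine the
original walk and $i$: we reinsert the closed walk at the first occurrence of
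its starting state. Therefore $h(X(L)-X)\preceq(\tr X)X(L-h)$, and so
$X(L)\preceq X+c_0uX(L-h)$. Induction gives $X(N+ih)\preceq(1+c_0u)^iX$. Take
$i=c_0j$.
\end{proof}

Put $E=T^{[K]}+T^{[N]}$ and $\widetilde X=X+E$. Since
$X=T^*T^K-T^*T^{N+1}$, Lemma~\ref{lem:rows} gives
\begin{equation}\label{eq:invariant}
 |(T^iX)_{q'}-X_q|\preceq E_q,\qquad (T^iE)_{q'}\preceq E_q
 \qquad(\bar q=\bar q',\ 0\le i\le n),
\end{equation}
with our convention on growing constants. The next lemma is an algebraic form
of Doeblin's coupling argument for Markov chains.

\begin{lemma}\label{lem:two}
For each $\theta>0$, the constant in $E$ can be chosen so that for all large
$K$ and all states $a,a',b,b'$,
\[
 |X_{ab}X_{a'b'}-X_{ab'}X_{a'b}|\preceq
 \theta(X_{ab}X_{a'b'}+X_{ab'}X_{a'b})+\eta_{aa'},
\]
where $\eta_{aa'}=E_{ab}\widetilde X_{a'b'}+\widetilde X_{ab}E_{a'b'}
+E_{ab'}\widetilde X_{a'b}+\widetilde X_{ab'}E_{a'b}$.
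\end{lemma}

\begin{proof}
Fix $b,b'$, and put $P_{aa'}=X_{ab}X_{a'b'}$ and $P'_{aa'}=X_{ab'}X_{a'b}$. For
quantities indexed by $(a,a')$, write $\gtrsim$ if $\succeq$ holds after adding
$\eta_{aa'}$ to the left side, for some constant in $E$. Write $\approx$ if this
holds in both directions. By \eqref{eq:invariant}, for $0\le i,j\le n$ we have
$\sum_{q,q'}T^i_{\bar aq}T^j_{\bar a'q'}\eta_{qq'}\preceq\eta_{aa'}$, with a
larger constant on the right.

Suppose that $F=P'-(1-\theta)P\gtrsim0$, as is the case for $\theta=1$. If
$\bar q=\bar q'$, then $P'_{qq'}\approx P_{qq'}$ by \eqref{eq:invariant}, so
$F_{qq'}\approx\theta P_{qq'}$. Using \eqref{eq:invariant} again, we get
\[
 F_{aa'}\approx\sum_{q,q'}T^i_{\bar aq}T^j_{\bar a'q'}F_{qq'}
 \gtrsim\theta\sum_{\bar q=\bar q'}
 T^i_{\bar aq}(T^{n-i}X)_{qb}\;T^j_{\bar a'q'}(T^{n-j}X)_{q'b'}.
\]
Sum over $0\le i,j\le n$ and apply \eqref{eq:cross}:
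\[
 (n+1)^2F_{aa'}\gtrsim\theta\,(T^nX)_{\bar ab}(T^nX)_{\bar a'b'}
 \approx\theta P_{aa'}.
\]
Thus our assumption also holds with $\theta(1-(n+1)^{-2})$ in place of $\theta$.
Finitely many repetitions make $\theta$ as small as we wish. Exchanging $b$ and
$b'$ gives the other half of the bound.
\end{proof}

\begin{proposition}\label{prop:det}
Let $\Delta=\det(I-M)$. There is an integer $c\ge1$ such that for every
$\epsilon>0$ and all sufficiently large $K$,
\[
 |\Delta-(1-u)|\preceq\epsilon(1+u)^cu,\qquad
 |\Delta MM^*-M|\preceq\epsilon(1+u)^cM.
\]
\end{proposition}

\begin{proof}
For $J\subseteq Q$, let $M_{aJ,bJ}$ be the matrix with rows $(a,J)$ and columns
$(b,J)$ of $M$, repetitions allowed. We have
\[
 \Delta=\sum_J(-1)^{|J|}\det M_{J,J},\qquad
 \Delta\,(MM^*)_{ab}=\sum_J(-1)^{|J|}\det M_{aJ,bJ}.
\]
Both sides of the second identity equal the determinant of $I-M$ bordered by
the corner $M_{ab}$, row $a$ of $M$ and column $b$ of $-M$. After rescaling
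$\epsilon$, it suffices to show that
$|\det M_{aJ,bJ}|\preceq\epsilon(1+u)^cM_{ab}$ whenever $j=|J|+1\ge2$.

Expand $\det X_{aJ,bJ}$ along two rows and apply Lemma~\ref{lem:two}. This
bounds it by $\theta$ times the permanent, plus terms of the permanent in which
one factor is taken from $E$ and the others from $\widetilde X$. Expand every
factor into powers of $T$, with exponents $k_1,\dots,k_j$. The indices of a term
form a walk from $a$ to $b$ together with some cycles. Merging the cycles into
the walk by \eqref{eq:merge} bounds the product of these $j$ entries by
$T^{[k_1+\dots+k_j]}_{ab}$.

A given sum $k_1+\dots+k_j$ arises $O(N^{j-1})$ times in the permanent. In the
other terms it arises with total coefficient $O_\theta(N^{j-2})$, because $E$
contains boundedly many powers. Since $j\ge2$, all resulting exponents lie in
$[K,(j+1)N]$ for large $K$. Hence
\[
 |\det X_{aJ,bJ}|\preceq(C\theta N^{j-1}+C_\theta N^{j-2})\,X((j+1)N)_{ab},
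\]
with $C$ independent of $\theta$. Divide by $(N-K+1)^j$ and apply
Lemma~\ref{lem:cut}. The claim follows with $c=c_0(|Q|+2)$, on choosing first
$\theta$ small and then $K$ large.
\end{proof}

\subsection{Tours}\label{sec:tours}

We next show that multiplication by $u$ is bounded, up to terms that clear the
denominator of $T^*$. We argue one coordinate face at a time, in the spirit of
\cite{ET}.

Form a multigraph $\Gamma$ on $V$ with an edge $e=(q,q')$ from $\bar q$ to
$\bar q'$ whenever $T_{qq'}\ne0$. Its head $\bar q'$ lies outside the set $q$.
Give each edge an indeterminate $t_e$, and let $t=[t_{qq'}]$, with zeros
elsewhere. When a polynomial in these variables occurs in a relation $\preceq$,
it is evaluated at $t=T$. In this subsection, the constant in $T^{[k]}$ may
depend on the polynomials involved.

Grade the polynomials by $\deg t_{qq'}=\e_{\bar q}-\e_{\bar q'}\in\mathbb Z^V$,
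and call those of degree zero \emph{balanced}. A \emph{tour} is the monomial of
a closed walk in $\Gamma$ with a large vertex set. By Euler's theorem, tours are
the balanced monomials whose support is connected and has a large vertex set.
A product of tours is a tour, since large sets intersect. Let $\calC$ be the
set of nonnegative linear combinations of tours. Let $\mathfrak a$ be the vector
space of real linear combinations $p$ of tours that satisfy
\[
 |p\,T^*T^k|\preceq T^{[k]}.
\]

For each state $q$, define the row vector
$\mathsf L_q=\e_{\bar q}-\sum_{q'}t_{qq'}\e_{\bar q'}$ of length $n$. Let $W$ be
large, so that $V\setminus W$ is small. Let $Q_W$ consist of the states with
first vertex in $W$ and the states with vertex set $V\setminus W$. Every edge
that occurs in $\mathsf L_q$ for $q\in Q_W$ has an endpoint in $W$. In the
polynomial ring on the edges with an endpoint in $W$, let $I_W$ be the ideal
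generated by the $n\times n$ minors of $(\mathsf L_q)_{q\in Q_W}$. These minors
are homogeneous.

\begin{lemma}\label{lem:absorb}
Let $m$ be a tour with vertex set $W$. Then $mT^k\preceq T^{[k]}$, and
$mp\in\mathfrak a$ for every balanced $p\in I_W$.
\end{lemma}

\begin{proof}
By \eqref{eq:row}, $T_{qq'}T^k_{\bar q'}\preceq T^{[k]}_{\bar q}$. Hence the
monomial $\mu$ of any walk from $v$ to $w$ in $\Gamma$ satisfies
$\mu T^k_w\preceq T^{[k]}_v$. By \eqref{eq:row} and Lemma~\ref{lem:T}(b),
\[
 T^k_a\preceq\sum_{i=0}^n\sum_{\bar q\in W}T^i_{\bar aq}T^{[k]}_{\bar q}.
\]
Since $m$ is a closed walk at each $\bar q\in W$, the first claim follows.

For the second, note that $mp$ is a linear combination of tours. Put
$y_q=(T^*T^k)_q$. From $y_q-\sum_{q'}T_{qq'}y_{q'}=T^k_q$ and \eqref{eq:tail} we
obtain
\begin{equation}\label{eq:harmonic}
 \Bigl|y_{\bar q}-\sum_{q'}T_{qq'}y_{\bar q'}\Bigr|\preceq T^{[k]}_{\bar q}.
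\end{equation}
For each $v\in V$, Cramer's rule gives $p\,\e_v=\sum_{q\in Q_W}g_q\mathsf L_q$,
where the $g_q$ involve only edges with an endpoint in $W$. Taking homogeneous
parts, we may assume that $g_q$ has degree $\e_v-\e_{\bar q}$. If $\mu$ is a
monomial of $g_q$, then $m\mu$ has connected support. It is a walk from $v$ to
$\bar q$ if $v\ne\bar q$, and a tour otherwise. In both cases
$m\mu T^{[k]}_{\bar q}\preceq T^{[k]}_v$. So \eqref{eq:harmonic} gives
$|mp\,y_v|\preceq T^{[k]}_v$. By \eqref{eq:tail} and the first claim, this bound
extends to the rows $y_q$ of all states.
\end{proof}

Fix a convex combination $\xi$ of polynomials $(t^k)_{\bar aa}$ with $k\ge n$
and $a\in Q$. By Lemma~\ref{lem:T}(b), $\xi\in\calC$. The next proof combines the
maximal cone argument that produces semiorderings in real algebra \cite{PD}
with a sign argument of the kind used for nodal domains of eigenvectors
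\cite{Fiedler}.

\begin{lemma}\label{lem:face}
Let $W$ be large. Let $F$ be a set of edges of $\Gamma$ inside $W$, each of
which lies on a cycle in $F$. There are balanced polynomials $g\ne0$ and $r$ in
the variables of $F$, with nonnegative coefficients, and a balanced $p\in I_W$,
such that every monomial of $(1-\xi)g-r-p$ contains a variable outside $F$.
\end{lemma}

\begin{proof}
Set the variables outside $F$ to zero. Let $\mathcal O$ be the ring obtained
from $\R[t_e:e\in F]$ by inverting all nonzero polynomials with nonnegative
coefficients. Let $\F\subset\mathcal O$ consist of $0$ and the quotients of two
such polynomials. Let $\calM$ be the $\mathcal O$-module with generators $x_v$,
$v\in V$, and relations
\begin{equation}\label{eq:relations}
 x_{\bar q}=\sum_{q'}t_{qq'}x_{\bar q'}\qquad(q\in Q_W).
\end{equation}
The components of $(V,F)$ are strongly connected, and at most one is large. If
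$v\notin W$, any relation with $\bar q=v$ reads $x_v=0$. If $v\in W$ lies in a
small component, we get $x_v=0$ from a state that begins with $v$ and lists
that component.

Suppose that there is a large component $W_0$. We claim that
\begin{equation}\label{eq:ray}
 x_v\in\F x_o\qquad\text{for all }v,o\in W_0.
\end{equation}
Call a nonempty subset of $\calM$ a cone if it is closed under addition and
under multiplication by $\F$. If \eqref{eq:ray} fails, Zorn's lemma gives a cone
$H$ that is maximal subject to $x_o\in H$ and $x_v\notin H$. Then
$H\cup(-H)=\calM$. Indeed, if $z,-z\notin H$, then $x_v=h+az=h'-bz$ for some
$h,h'\in H$ and nonzero $a,b\in\F$, and hence $x_v=(bh+ah')/(a+b)\in H$.

The sets
\[
 U^-=\{w\in W_0:x_w\notin H\},\qquad U^+=\{w\in W_0:-x_w\notin H\}
\]
are therefore disjoint, and $v\in U^-$. If $U^-$ were small, the relation for a
state that begins with $v$ and lists $U^-$ would put $x_v$ in $H$. So $U^-$ is
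large. In the same way $U^+$ is large or empty, and since large sets intersect,
it is empty. Thus $-x_w\in H$ for all $w\in W_0$. Now if $(q,q')\in F$ and
$x_{\bar q}\in H$ with $\bar q\in W_0$, solving \eqref{eq:relations} for the term
$t_{qq'}x_{\bar q'}$ shows that $x_{\bar q'}\in H$. Following a path from $o$ to
$v$ gives $x_v\in H$, a contradiction. This proves \eqref{eq:ray}.

In all cases, then, $\calM$ is cyclic, and its annihilator $\mathfrak b$ is
generated by the image of $I_W$. We claim that $1-\xi\in\F+\mathfrak b$. This
is clear if $\calM=0$. Otherwise fix $o\in W_0$. By \eqref{eq:ray},
$x_v=h_vx_o$ with $0\ne h_v\in\F$ for each $v\in W_0$. Iterating
\eqref{eq:relations} gives
\[
 h_v\equiv\sum_q(t^k)_{vq}h_{\bar q}\pmod{\mathfrak b}.
\]
Dividing by $h_v$ shows that $1-(t^k)_{\bar aa}\in\F+\mathfrak b$ when
$\bar a=v\in W_0$. When $\bar a\notin W_0$, the polynomial $(t^k)_{\bar aa}$ is
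zero, because its monomials are tours through $\bar a$. The claim follows.

Clearing denominators gives $(1-\xi)g=r+p'$, where $g\ne0$ and $r$ have
nonnegative coefficients and $p'$ is in the image of $I_W$. Take a homogeneous
part in which $g$ is nonzero. Since each edge of $F$ lies on a cycle in $F$, we
can multiply by a monomial in the variables of $F$ to make the degree zero.
Finally, lift $p'$ to a balanced element $p$ of $I_W$.
\end{proof}

\begin{lemma}\label{lem:bounded}
There is $g\in\calC$ with $g-\xi\in\calC$ and $(2-\xi)g\in\calC+\mathfrak a$.
\end{lemma}

\begin{proof}
Call $y\in\calC$ \emph{good} if for every $\alpha>1$ there is $g\in y+\calC$ with
$(\alpha-\xi)g\in\calC+\mathfrak a$. Nonnegative combinations of good elements
are good, and so is every monomial of a good element. We also have the rule
\begin{equation}\label{eq:rule}
 y\in\calC,\quad z\text{ good},\quad(1-\xi)y+z\in\calC+\mathfrak a
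 \quad\Longrightarrow\quad y\text{ good}.
\end{equation}
Indeed, given $\alpha$, choose $1<\alpha'<\alpha$ and a witness $g$ for $z$ and
$\alpha'$. Then $y+g/(\alpha-\alpha')$ is a witness for $y$ and $\alpha$.

It suffices to prove that every tour is good. Suppose that some tour is bad,
and let $\calD$ be the set of monomials that divide a bad tour. For a bad tour
$m$, the monomials $\mu$ with $m\mu\notin\calD$ span an ideal. By the ascending
chain condition we can choose $m$ so that this ideal is maximal. Every bad tour
divisible by $m$ then gives the same ideal.

Let $F=\{e:mt_e\in\calD\}$. If $m\mu$ divides a bad tour $m'$ and $e\in F$, then
$m't_e\in\calD$ by maximality, so $m\mu t_e\in\calD$. By induction,
\begin{equation}\label{eq:face}
 m\mu\in\calD\quad\text{if and only if}\quad\mu\text{ is supported on }F.
\end{equation}
Take a bad tour divisible by $m\prod_{e\in F}t_e$. Its quotient by $m$ is
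balanced and has support $F$, so every edge of $F$ lies on a cycle in $F$.
Replace $m$ by this tour. Then \eqref{eq:face} still holds, and the support of
$m$ contains $F$.

Apply Lemma~\ref{lem:face} to $F$ and the vertex set $W$ of $m$, obtaining
$g,r,p$. Let $\mu$ be a monomial of $g$. By \eqref{eq:face}, there is a bad tour
$m\mu\mu'$ with $\mu'$ balanced and supported on $F$. Then $m_1=m\mu'$ is a tour
with vertex set $W$. We have $m_1g,m_1r\in\calC$, and $m_1p\in\mathfrak a$ by
Lemma~\ref{lem:absorb}. The difference
\[
 (1-\xi)m_1g-m_1r-m_1p
\]
is a real combination of tours, each divisible by $mt_e$ for some $e\notin F$.
These tours are good by \eqref{eq:face}. Now \eqref{eq:rule} shows that $m_1g$
is good. So its monomial $m\mu\mu'$ is good, a contradiction.
\end{proof}

\begin{proposition}\label{prop:correction}
There is a constant $\beta\ge2$, independent of $K$, with the following
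property. For every large $K$ there are series $g,p$ and positive integers
$j,d$ such that
\[
 u^j\preceq g\preceq d(1+u)^d,\qquad p\preceq(\beta-u)g,\qquad
 |pMT^*|\preceq d(1+u)^dM.
\]
\end{proposition}

\begin{proof}
By \eqref{eq:row}, $u\preceq c_1\xi$ for a convex combination $\xi$ as above,
where $c_1\ge1$ is independent of $K$. Put $\beta=2c_1$. After rescaling,
Lemma~\ref{lem:bounded} gives $g_0\in\calC$ and $p_0\in\mathfrak a$ with
\[
 u\preceq g_0,\qquad p_0\preceq(\beta-u)g_0.
\]
For $K\le k\le N$ and a large $k_0$, write
$T^*T^k=T^k+\dots+T^{k_0-1}+T^*T^{k_0}$. By the definition of $\mathfrak a$, there
are $y\in\calC$ and constants $C,L$ such that $C(1+y)X(L)$ bounds both
$|p_0MT^*|$ and $g_0M$.

For large $K$, \eqref{eq:merge} shows that $u^iX(L)$ is bounded by a finite
nonnegative combination of powers $T^k$ with $k\ge K+i$. If $i$ is large enough,
Lemma~\ref{lem:absorb} then bounds $u^i(1+y)X(L)$ by a multiple of some $X(L')$.
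By Lemma~\ref{lem:cut}, there is $d_0$ such that $d_0(1+u)^{d_0}M$ bounds both
$|u^ip_0MT^*|$ and $u^ig_0M$. Taking the trace of the second bound, we see that
$g=u^{i+1}g_0$, $p=u^{i+1}p_0$, $j=i+2$ and $d=d_0+1$ have the required
properties.
\end{proof}

\subsection{Main construction}\label{sec:main}

\begin{proof}[Proof that (a) implies (b) in Theorem~\ref{thm:one}]
Take $c$ from Proposition~\ref{prop:det} and $\beta$ from
Proposition~\ref{prop:correction}, and put
\[
 \gamma=\frac1{8\beta},\qquad\epsilon=\tfrac14(1+1/\gamma)^{-c}.
\]
Fix $K$ large enough for both propositions, and then fix $g,p,j,d$. For a large
integer $\ell$, define polynomials with nonnegative coefficients by
\[
 \phi_0(z)=\sum_{0\le i<\ell+j+c}(\gamma z)^i,\qquad
 \phi_1(z)=\gamma^\ell z(1+z)^{2c}\,\frac{\beta^\ell-z^\ell}{\beta-z}.
\]
The new denominator is $1-f$, where
\[
 f=1-\Delta\,\phi_0(u)-p\,\phi_1(u).
\]
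Since $T$ has no constant terms, $f(0)=0$.

We first show that $f\in R$. Separating the last $c$ terms of $\phi_0$ gives the
coefficientwise inequality
\[
 (1+z)^c\phi_0(z)\le(1+1/\gamma)^c\phi_0(z)+\gamma^\ell z^{\ell+j}(1+z)^{2c}.
\]
Also $1-(1-z)\phi_0(z)\ge(1-\gamma)z\phi_0(z)$ coefficientwise. The two
propositions therefore give
\begin{align*}
 1-\Delta\phi_0(u)&\succeq\tfrac58u\phi_0(u)
   -\gamma^\ell u^{\ell+j+1}(1+u)^{2c},\\
 -p\,\phi_1(u)&\succeq\gamma^\ell u(1+u)^{2c}(u^\ell-\beta^\ell)g
 \succeq\gamma^\ell u^{\ell+j+1}(1+u)^{2c}-8^{-\ell}d\,u(1+u)^{2c+d}.
\end{align*}
For large $\ell$ we have $8^{-\ell}d(1+z)^{2c+d}\le\frac18\phi_0(z)$
coefficientwise. Adding the two bounds yields $f\succeq u/2$, so $f\in R$.

It remains to treat the numerator. Let $A$ be the average of
$I+T+\dots+T^{k-1}$ over $K\le k\le N$. Then $I-M=A(I-T)$, so
$T^*=M^*A=A+MT^*$. Put $Y=MA$, so that $Y\succeq M$, and put
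\[
 \psi(z)=\epsilon(1+z)^c\phi_0(z)+d(1+z)^d\phi_1(z).
\]
We have $\epsilon3^c\phi_0(2)\le\frac12$, and $\phi_1(2)\to0$ as
$\ell\to\infty$. Hence $\psi(2)<1$ for large $\ell$. By the two propositions and
the bound $u\preceq2f$,
\[
 (1-f)MT^*=\phi_0(u)\,\Delta MM^*A+\phi_1(u)\,pMT^*
 \succeq(1-\psi(u))Y\succeq(1-\psi(2f))Y.
\]
Let $Y'$ be the difference of the two ends of this chain, a matrix over $R$.
Then
\[
 T^*=\Bigl(A+\frac{\psi(2)-\psi(2f)}{1-f}\,Y\Bigr)
 +\bigl(Y'+(1-\psi(2))Y\bigr)f^*.
\]
The fraction is a polynomial in $f$ with nonnegative coefficients, so both
brackets are matrices over $R$. Equation \eqref{eq:ST} completes the proof.
\end{proof}

\section{Finding the depth of a covariance}\label{sec:finding}

The nest rule turns questions about all positive formulas into questions about
the graph. Recall that a mixed graph is simple if each pair of vertices is
joined by at most one edge.

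\begin{corollary}
For $n\ge3$, the largest depth of a covariance is $\lfloor\log_2n\rfloor$ over
all mixed graphs on $n$ vertices, and $\lfloor\log_2(2n/3)\rfloor$ over simple
ones.
\end{corollary}

\begin{proof}
A $k$-nest contains $2^{k-1}$ disjoint cycles. So it has at least $2^k$
vertices, and at least $3\cdot2^{k-1}$ in a simple graph. To attain these
bounds, start with a cycle of length two or three. Repeatedly join two copies
of the current graph by one edge in each direction, on different pairs of
vertices. Add isolated vertices as needed.
\end{proof}

Given a digraph $H$ with distinct terminals $s_1,t_1,s_2,t_2$, it is NP-complete
to decide whether there are vertex-disjoint paths from $s_1$ to $t_1$ and from
$s_2$ to $t_2$ \cite{FHW}. This gives our last result.

\begin{corollary}
Given a mixed graph, a vertex $i$ and an integer $k$, it is NP-complete to
decide whether $\sigma_{ii}$ has depth at least $k$. This holds even when
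$B=\emptyset$ and $V$ is strong.
\end{corollary}

\begin{proof}
A $k$-nest in $V_{ii}$ is certified by a binary tree of fewer than $n$ strong
sets, so the problem is in NP.

Take an instance of the two paths problem. We may assume that no edge enters
$s_1$ or $s_2$ and that none leaves $t_1$ or $t_2$. Add the edges $t_1\to s_1$
and $t_2\to s_2$. The question is now whether these two edges lie on disjoint
cycles. Unless all four terminals are in one strong component, this is decided
by reachability. So we may assume that $H$ is strongly connected. Let $k$ be
least with $2^k>|V(H)|$. At each terminal attach a path on $2^k$ vertices, with
edges in both directions and with the terminal as one end. Each attached path
is a $k$-nest, and the resulting vertex set $V$ is strong.

Two disjoint cycles as required, together with the attached paths, give two
disjoint $(k+1)$-nests, so $\nu(V)\ge k+2$. Conversely, suppose that there are
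two disjoint $(k+1)$-nests. Each is strong and has at least $2^{k+1}$ vertices,
so it contains at least two terminals, and hence exactly two. A strong set that
contains $s_a$ and another terminal also contains $t_a$. Thus the two nests
contain $\{s_1,t_1\}$ and $\{s_2,t_2\}$, and they contain the required paths.
By Theorem~\ref{thm:nest}, the instance is solvable if and only if
$\sigma_{ii}$ has depth at least $k+2$.
\end{proof}

The lower bound in the nest rule applies in particular to formulas whose
constants are nonnegative integers. We do not know whether it can always be
attained by such formulas.

\end{document}
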